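# The size of cumulative models over a countable language

Claude

*Autonomous unpublished manuscript*

**Abstract.** M. Freund and D. Lehmann showed that every finitary cumulative inference operation is defined by a model that is smooth for all sets of formulas. For a countable language their model has at most $2^{\aleph_0}$ states, while countably many suffice if smoothness is required only for finite sets. We ask how many states are needed. For any countable language, a model with fewer than $\mathrm{cov}(\mathcal M)$ states, where $\mathrm{cov}(\mathcal M)$ is the covering number of the meagre ideal, can be replaced by a countable model that draws the same conclusions from finite sets. In classical propositional calculus on $\aleph_0$ variables this is sharp: some operation needs exactly $\mathrm{cov}(\mathcal M)$ states. In the same calculus, a rational operation needs either countably many or $2^{\aleph_0}$ states, and a decidable one needs $2^{\aleph_0}$. For deductive operations in that calculus, it is consistent that continuum many different sizes occur.

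## 1 Introduction

Two smoothness conditions have been in use since the first general studies of nonmonotonic inference. Kraus, Lehmann and Magidor [9] require that a state satisfying a *formula* be minimal among such states, or be preceded by a minimal one. Makinson [11] requires the same for every *set* of formulas. Freund and Lehmann [4, Section 4.4] proved that the choice does not affect inference from finite premises: every finitary cumulative operation has a model satisfying the stronger condition. They obtained similar results for strongly cumulative, deductive and rational operations.

The two representations differ in size. The states of the cumulative models built in [9] are classes of formulas, so a countable language gives a countable model. Those built in [4] are classes of sets of formulas, and there may be $2^{\aleph_0}$ of them. One may hope to do better, since only the values on finite sets are prescribed. The extension to infinite sets, the labels and the preference relation can all be chosen freely.

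This paper measures how much can be saved. Call the *size* of a finitary operation the least number of states in a model of it that satisfies the stronger condition. For classical propositional calculus on $\aleph_0$ variables we prove the following in ZFC.

1. The greatest size is $2^{\aleph_0}$, and it is attained by a decidable rational operation. The bound given by [4] is therefore optimal even for the narrowest family studied there.
2. The least uncountable size is exactly $\mathrm{cov}(\mathcal M)$, the least number of meagre sets that cover the real line. The absence of smaller uncountable sizes holds for every countable language.
3. A rational operation has countable size or size $2^{\aleph_0}$.
4. Every infinite covering number $c(f,g)$ of Goldstern and Shelah [5] is the size of a deductive operation.

The closest earlier lower bound known to us is that of Lehmann and Magidor [10, Lemma 1]. They exhibit a preferential relation all of whose preferential models contain an infinite descending chain. A single state closes that chain, and their relation has countable size. Our examples build on their idea by forcing a tree of chains and counting the states needed to close all of them. Schlechta [13] discusses a related question, the number of copies of a world needed in a preferential model. Our lower bounds allow arbitrary sets of worlds as labels and arbitrary preference relations.

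On the set-theoretic side, Blass [3] showed that $\mathrm{cov}(\mathcal M)$ is the least uncountable characteristic defined by a closed relation. Our proof of the gap below $\mathrm{cov}(\mathcal M)$ uses a derivation in the style of Solecki's theorem on coverings by closed sets [14]. Neither result applies directly, because minimality of a state is not a closed condition on the premises, and each state added to a model brings new smoothness requirements.

## 2 Plan of this paper

Section 3 fixes the notation and proves the lemma on which all our lower bounds rest. We then treat three families of operations, in decreasing order of generality.

Section 4 concerns cumulative operations. We turn any model with fewer than $\mathrm{cov}(\mathcal M)$ states into a countable one, whose states are filters of old states. We then construct an operation of size exactly $\mathrm{cov}(\mathcal M)$.

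Section 5 constructs deductive operations of prescribed size. Their smallest models may be taken to be ordered and labelled by single worlds.

Section 6 computes the size of a rational operation, up to a countable term, from a set of worlds attached to it. Section 7 lists what remains open.

## 3 Background

We follow the terminology of [4]. A language $\mathcal L$ comes with a compact consequence operation $Cn$ and with a set of worlds for which $Cn$ is sound and complete. Throughout, $\mathcal L$ is countable, and "countable" includes "finite".

A *finitary inference operation* $\mathcal F$ assigns to each finite $A\subseteq\mathcal L$ a theory $\mathcal F(A)\supseteq A$ that depends only on $Cn(A)$. It is

- *cumulative* if $B\subseteq\mathcal F(A)$ implies $\mathcal F(A\cup B)=\mathcal F(A)$;
- *deductive* if, in addition, $\mathcal F(A\cup B)\subseteq Cn(A\cup\mathcal F(B))$ always holds;
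- *rational* if, in addition to both, $\mathcal F(A)\subseteq\mathcal F(A\cup B)$ whenever $B$ is consistent with $\mathcal F(A)$.

Consider a triple $W=\langle S,l,\prec\rangle$, where $l$ labels each state $s\in S$ with a nonempty set of worlds and $\prec$ is a binary relation on $S$. If $t\prec s$, we say that $t$ *precedes* $s$. A state satisfies $X\subseteq\mathcal L$ if all the worlds of its label do. We write $\widehat X$ for the set of these states, and $\mathrm{Min}(X)$ for the set of members of $\widehat X$ that no member of $\widehat X$ precedes.

**Definition 3.1** The triple $W$ is a *cumulative model* if every $\widehat X$ is *smooth*, that is, each state of $\widehat X\setminus\mathrm{Min}(X)$ is preceded by a state of $\mathrm{Min}(X)$. It is *ordered* if $\prec$ is a strict partial order, and *single-world* if all labels are singletons. We write $\mathcal C_W(X)$ for the set of formulas satisfied by all the states of $\mathrm{Min}(X)$.

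**Definition 3.2** A *model of* $\mathcal F$ is a cumulative model $W$ such that $\mathcal C_W(A)=\mathcal F(A)$ for all finite $A$. The *size* of $\mathcal F$ is the least number of states in a model of $\mathcal F$.

By [4, Section 4], $\mathcal F$ has a model if and only if it is cumulative, and its size is then at most $2^{\aleph_0}$. The full models and modular models of [4] are cumulative models, so our lower bounds apply to them. The small models we build are not claimed to be full.

We use two standard facts about $\mathrm{cov}(\mathcal M)$; see [2, Section 2.4]. The second is due to Bartoszyński [1].

**(C1)** Given fewer than $\mathrm{cov}(\mathcal M)$ dense subsets of a nonempty countable partial order, some filter meets all of them.

**(C2)** $\mathrm{cov}(\mathcal M)$ is the least cardinality of a set $D\subseteq\omega^\omega$ such that, for every $\alpha\in\omega^\omega$, some $g\in D$ satisfies $g(n)\ne\alpha(n)$ for all but finitely many $n$.

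By closing $D$ under finite changes, one may have $g(n)\neq\alpha(n)$ for all $n$ in (C2).

By the *classical setting* we mean classical propositional calculus on $\aleph_0$ variables. Its worlds form a Cantor space. Finite sets of formulas define the clopen sets, and arbitrary sets of formulas define the closed sets. We identify a set of formulas with the closed set $Z$ it defines, so that $\widehat Z=\{s: l(s)\subseteq Z\}$. Replacing each label by its closure changes nothing, so in this setting all labels are taken to be closed.

For a clopen set $b$, let $\mu(b)$ be the set of worlds satisfying $\mathcal F(b)$. In any model of $\mathcal F$, it is the closure of the union of the labels of the states in $\mathrm{Min}(b)$.

**Lemma 3.1** *In the classical setting, consider any model of $\mathcal F$. Let $Z$ be closed and $b$ clopen, with $\mu(b)\subseteq Z$.*

1. *If $\mu(b)\ne\emptyset$, then $\mathrm{Min}(Z)\neq\emptyset$.*
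2. *If $s\in\mathrm{Min}(Z)$ and $l(s)\subseteq b$, then $l(s)\subseteq\mu(b)$.*

**Proof:** We have $\mathrm{Min}(b)\subseteq\widehat Z$. Part 1 follows by the smoothness of $\widehat Z$. In part 2, no state of $\mathrm{Min}(b)$ precedes $s$, so $s\in\mathrm{Min}(b)$ by the smoothness of $\widehat b$. ∎

Our examples are models whose labels lie in a compact metrizable zero-dimensional space $\Omega$. Such a space may be identified with a closed set of worlds, and each of its clopen subsets is then the trace of a clopen set of worlds. For the operation such a model defines, $\mu(b)$ depends only on $b\cap\Omega$. We may therefore apply Lemma 3.1 to clopen subsets of $\Omega$, in any model of that operation.

## 4 Cumulative operations

### 4.1 Filters of states

In Sections 4.1 and 4.2, $\mathcal L$ is any countable language and $W=\langle S,l,\prec\rangle$ is a cumulative model. The following construction resembles the ultrafilter extension of modal logic.

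A *$\sigma$-filter* is a nonempty family of nonempty subsets of $S$ closed under supersets and countable intersections. Let $S^*$ be the set of $\sigma$-filters that contain $\mathrm{Min}(X)$ for at least one $X$. For $\Phi\in S^*$ put
$$\mathrm{th}(\Phi)=\{a\in\mathcal L:\widehat{\{a\}}\in\Phi\}.$$
Since $\mathcal L$ is countable, $X\subseteq\mathrm{th}(\Phi)$ if and only if $\widehat X\in\Phi$.

Label $\Phi$ with the union of the labels of the states that satisfy $\mathrm{th}(\Phi)$. These states form a member of $\Phi$. Hence the label is nonempty, and $\Phi$ satisfies exactly the formulas of $\mathrm{th}(\Phi)$.

For $T\subseteq S$, let ${\downarrow}T$ be the set of states that precede some member of $T$. Define
$$\Psi\prec\Phi\quad\text{iff}\quad{\downarrow}T\in\Psi\ \text{ for all }T\in\Phi .$$
The notations $\widehat X$ and $\mathrm{Min}(X)$ continue to refer to $W$.

**Lemma 4.1** *If $\mathrm{Min}(X)\in\Phi$ and $\Psi\prec\Phi$, then $\Psi$ does not satisfy $X$. The relation $\prec$ is irreflexive on $S^*$, and it is transitive if $W$ is ordered.*

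**Proof:** The set ${\downarrow}\mathrm{Min}(X)$ belongs to $\Psi$ and is disjoint from $\widehat X$. This gives the first claim. It also gives irreflexivity, since $\Phi$ itself satisfies $X$. If $W$ is ordered, then ${\downarrow}{\downarrow}T\subseteq{\downarrow}T$, which gives transitivity. ∎

### 4.2 Small models can be made countable

We look for a countable part of $S^*$ that is smooth for all sets of formulas at once. To find it, we approximate a set of formulas from both sides.

Call $(\Phi,U)$ a *defect* if $\Phi\in S^*$ satisfies $U\subseteq\mathcal L$ but $\mathrm{Min}(U)\notin\Phi$. A *condition* for this defect is a pair $p=(A_p,Y_p)$ with $A_p$ finite and $A_p\subseteq Y_p\subseteq U$. Write $q\le p$ if $A_p\subseteq A_q$ and $Y_q\subseteq Y_p$. A condition $q$ *decides* $V\subseteq\mathcal L$ if $Y_q\subseteq V$ or $A_q\not\subseteq V$.

**Definition 4.1** Let $P$ be a set of conditions for $(\Phi,U)$, and let $p\in P$. A *witness for $p$ in $P$* is either

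- (a) a set $V\subseteq\mathcal L$ that is decided by no $q\le p$ in $P$, or
- (b) a $\Psi\in S^*$ such that $\Psi\prec\Phi$ and $\mathrm{Min}(Y_q)\in\Psi$ for all $q\le p$ in $P$.

The next lemma is the only place where the number of states matters.

**Lemma 4.2** *Suppose $|S|<\mathrm{cov}(\mathcal M)$. Every nonempty set $P$ of conditions for a defect $(\Phi,U)$ has a member with a witness in $P$.*

**Proof:** Suppose not. All conditions mentioned in this proof belong to $P$.

For each $p$, let $E_p=\bigcup_{q\le p}A_q$. Choose a countable set $R_p$ of conditions $\le p$ with $E_p=\bigcup_{q\in R_p}A_q$. Since $E_p$ is not a witness for $p$, some $p'\le p$ decides it. As $A_{p'}\subseteq E_p$, this means $Y_{p'}\subseteq E_p$.

Consider the sets $\mathrm{Min}(Y_q)$ for $q\le p'$, together with the sets ${\downarrow}T$ for $T\in\Phi$. If they generated a $\sigma$-filter, it would be a witness for $p'$. So countably many of them have empty intersection. Since $\Phi$ is closed under countable intersections and ${\downarrow}$ is monotone, we obtain $T_p\in\Phi$ and a countable set $Q_p$ of conditions $\le p$ such that
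$$Y_q\subseteq E_p\ \text{ for } q\in Q_p,\qquad {\downarrow}T_p\cap\bigcap_{q\in Q_p}\mathrm{Min}(Y_q)=\emptyset.\tag{1}$$

Let $P_0\subseteq P$ be a nonempty countable set that includes $Q_p\cup R_p$ for each of its members $p$. The set $\widehat U\cap\bigcap_{p\in P_0}T_p$ belongs to $\Phi$, so it contains a state $s\notin\mathrm{Min}(U)$. For each $t\prec s$ put
$$\Delta_t=\{q\in P_0:\ t\notin\widehat{A_q},\ \text{ or some } u\prec t\text{ lies in }\widehat{Y_q}\}.$$

We claim that $\Delta_t$ is dense in $P_0$. Let $p\in P_0$. If $t$ does not satisfy $E_p$, some member of $R_p$ lies in $\Delta_t$. Suppose $t$ satisfies $E_p$. Since $t\in{\downarrow}T_p$, (1) gives $q\in Q_p$ with $t\in\widehat{Y_q}\setminus\mathrm{Min}(Y_q)$, and then $q\in\Delta_t$.

By (C1), some filter $\Gamma$ on $P_0$ meets every $\Delta_t$. Let $X=\bigcup_{q\in\Gamma}A_q$. Since $\Gamma$ is directed, $A_q\subseteq X\subseteq Y_q$ for all $q\in\Gamma$. In particular $X\subseteq U$, so $s\in\widehat X\setminus\mathrm{Min}(X)$.

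By smoothness, some $t\in\mathrm{Min}(X)$ precedes $s$. Take $q\in\Gamma\cap\Delta_t$. The state $t$ satisfies $A_q$, so it has a predecessor in $\widehat{Y_q}\subseteq\widehat X$. This contradicts its minimality. ∎

**Theorem 4.1** *Let $\mathcal L$ be countable, and let $W$ be a cumulative model with fewer than $\mathrm{cov}(\mathcal M)$ states. There is a countable cumulative model $W'$ such that $\mathcal C_{W'}(A)=\mathcal C_W(A)$ for all finite $A$. If $W$ is ordered, so is $W'$.*

**Proof:** For each defect, use Lemma 4.2 and transfinite recursion to well-order its conditions, in such a way that each condition has a witness in the set of conditions that do not come before it. Fix these well-orders and witnesses.

By closing off in $\omega$ steps, find a countable $S'\subseteq S^*$ and a countable family $\mathcal Y$ of subsets of $\mathcal L$ with the following properties.

1. $\mathcal Y$ is closed under binary intersections. It contains every finite set, and $\mathrm{th}(\Phi)$ for every $\Phi\in S'$.
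2. If $A$ is finite and $\mathrm{Min}(A)\neq\emptyset$, the principal filter generated by $\mathrm{Min}(A)$ is in $S'$.
3. Suppose $(\Phi,U)\in S'\times\mathcal Y$ is a defect and $p$ is a condition for it with $Y_p\in\mathcal Y$. Then the witness of $p$ lies in $\mathcal Y$ or in $S'$, according to its type.

Let $W'$ be $S'$ with the labels and the relation of Section 4.1. By Lemma 4.1 it is ordered if $W$ is.

Fix any $X\subseteq\mathcal L$. Call $\Psi\in S'$ *$X$-stable* if there is a $Y\in\mathcal Y$ including $X$ such that $\mathrm{Min}(Y')\in\Psi$ for all $Y'\in\mathcal Y$ with $X\subseteq Y'\subseteq Y$. Such a $\Psi$ satisfies $X$. It is minimal among the states of $W'$ that satisfy $X$: if such a state $\Theta$ preceded it, then $Y'=Y\cap\mathrm{th}(\Theta)$ would contradict Lemma 4.1.

Now let $\Phi\in S'$ satisfy $X$ without being $X$-stable. Taking $Y=\mathrm{th}(\Phi)$, we find a defect $(\Phi,U)$ with $X\subseteq U\in\mathcal Y$. Say that a condition $q$ for this defect *surrounds* $X$ if $A_q\subseteq X\subseteq Y_q\in\mathcal Y$. The condition $(\emptyset,U)$ surrounds $X$. Let $p$ be the first condition that does.

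Every $V\in\mathcal Y$ is decided by some $q\le p$ that surrounds $X$. Indeed, if $X\subseteq V$, take $(A_p,Y_p\cap V)$. Otherwise take $(A_p\cup\{a\},Y_p)$ with $a\in X\setminus V$. No such $q$ comes before $p$, so the witness of $p$ is not of type (a).

The witness is therefore some $\Psi\in S'$ with $\Psi\prec\Phi$. For $Y'\in\mathcal Y$ with $X\subseteq Y'\subseteq Y_p$, the condition $(A_p,Y')\le p$ surrounds $X$, so $\mathrm{Min}(Y')\in\Psi$. Thus $\Psi$ is $X$-stable. We have shown that $W'$ is a cumulative model, and that its minimal states for $X$ are the $X$-stable ones.

Finally, let $A$ be finite. Since $A\in\mathcal Y$, every $A$-stable state contains $\mathrm{Min}(A)$ and so satisfies $\mathcal C_W(A)$. If $\mathrm{Min}(A)$ is empty, there is no such state, and both operations give $\mathcal L$. Otherwise, the principal filter generated by $\mathrm{Min}(A)$ is minimal for $A$ by Lemma 4.1, and it satisfies exactly the formulas of $\mathcal C_W(A)$. In both cases $\mathcal C_{W'}(A)=\mathcal C_W(A)$. ∎

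### 4.3 An operation of size $\mathrm{cov}(\mathcal M)$

We now show, in the classical setting, that Theorem 4.1 cannot be improved. We build an operation every model of which has labels that encode a family as in (C2).

The space $\Omega$ is the topological sum of two spaces $\Omega_0$ and $\Omega_1$. The space $\Omega_0$ is the one-point compactification, by a point $\infty$, of $\omega\times\omega\times(\omega+1)$, where $\omega+1$ has the order topology. The *columns* $H_{k,j}=\{k\}\times\{j\}\times(\omega+1)$ are clopen.

The space $\Omega_1$ contains two points $x_{n,\tau}$ and $y_{n,\tau}$ for each $\tau\in\omega^{<\omega}$ and each $n\le|\tau|$. We call them *tags*, of *level* $n$ and *node* $\tau$. To define the topology, take one variable $v_\rho$ for each $\rho\in\omega^{<\omega}$ and one private variable for each tag. A tag of node $\tau$ is the valuation that makes true only its private variable and the $v_\rho$ with $\rho\subseteq\tau$. Let $\Omega_1$ be the closure of the set of tags.

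Every tag is isolated. For $\alpha\in\omega^\omega$, let $z_\alpha$ make true only the $v_\rho$ with $\rho\subset\alpha$. Each node carries finitely many tags, so an infinite set of tags whose nodes lie along $\alpha$ has $z_\alpha$ as its unique accumulation point.

In what follows, a pair of indices $n,\tau$ is always understood to satisfy $n\le|\tau|$. Define a finite set $c_{n,\tau}$ and a clopen set $b_{n,\tau}\supseteq c_{n,\tau}$ by
$$c_{n,\tau}=\{x_{n,\tau}\}\cup\{(k,j,n):k<n,\ j\le n,\ j\ne\tau(k)\},$$
$$b_{n,\tau}=\Big(\Omega_0\setminus\bigcup_{j<|\tau|}H_{n,j}\Big)\cup\{x_{k,\rho}:k\le n,\ \rho\subseteq\tau\}\cup\{y_{n,\rho}:\rho\subseteq\tau\}.$$

By (C2), fix $D\subseteq\omega^\omega$ of cardinality $\mathrm{cov}(\mathcal M)$ such that every $\alpha$ differs everywhere from some member of $D$. The structure $W$ has four kinds of states:

- *plain* states $P_{n,\tau}$, labelled $c_{n,\tau}$;
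- *marked* states $M_{n,\tau,\rho}$, for $\rho\subseteq\tau$ and $n\le|\rho|$, labelled $c_{n,\tau}\cup\{y_{n,\rho}\}$;
- *guessing* states $G_{n,\tau,g}$, for $g\in D$, labelled $c_{n,\tau}\cup\{\infty\}\cup\{(k,g(k),\omega):k\in\omega\}$;
- *bottom* states, one labelled $u$ for each finite set $u$ of tags and points of $\Omega_0$ that is included in no $b_{n,\tau}$.

For the first three kinds, $n$ is the *level* of the state. There are $\mathrm{cov}(\mathcal M)$ states in all. The relation $\prec$, which is not transitive, holds in exactly the following cases.

- **(R1)** Every bottom state precedes every state of the other kinds.
- **(R2)** Plain and guessing states precede all plain states of smaller level.
- **(R3)** $P_{n,\tau'}\prec M_{n,\tau,\rho}$ if $|\tau'|>|\tau|$.
- **(R4)** $M_{n,\tau,\rho'}\prec M_{n,\tau,\rho}$ if $|\rho'|>|\rho|$.
- **(R5)** Every marked state precedes every guessing state.

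**Lemma 4.3** *$W$ is a cumulative model.*

**Proof:** Let $Z\subseteq\Omega$ be closed, with $\widehat Z\neq\emptyset$. If $\widehat Z$ contains a bottom state, it is smooth by (R1). Assume it contains none. Then every finite set of tags and points of $\Omega_0$ taken from $Z$ is included in some $b_{m,\pi}$. In particular, the nodes of the tags in $Z$ are pairwise comparable.

If $\widehat Z$ contains a state with indices $n,\tau$, it contains $P_{n,\tau}$. Hence (R2) gives:

$(*)$ If $n$ is the greatest level in $\widehat Z$, then $\widehat Z$ has plain states of level $n$. They are minimal, and they precede all its other plain states.

*Case 1: $\widehat Z$ has no marked state.* Its guessing states are then minimal. If its levels are bounded, $(*)$ completes the argument.

Suppose the levels are unbounded. The nodes of the tags in $Z$ have a union $\alpha\in\omega^\omega$. Whenever $j\ne\alpha(k)$, we have $(k,j,n)\in Z$ for infinitely many $n$, hence $(k,j,\omega)\in Z$. It follows that $\infty\in Z$ as well. Choose $g\in D$ differing everywhere from $\alpha$. Then $G_{n,\tau,g}\in\widehat Z$ whenever $P_{n,\tau}\in\widehat Z$. These guessing states are minimal and of unbounded level, so every plain state is preceded by one of them.

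*Case 2: $\widehat Z$ contains some $M_{n,\tau,\rho}$.* A set $b_{m,\pi}$ can contain $y_{n,\rho}$ only if $m=n$. Therefore all $y$-tags in $Z$ have level $n$, and all $x$-tags in $Z$ have level at most $n$. So $(*)$ takes care of the plain states, and all marked states of $\widehat Z$ have level $n$. Consider the nodes $\tau'$ with $P_{n,\tau'}\in\widehat Z$.

If their lengths are unbounded, every marked state of $\widehat Z$ is preceded by a minimal plain state, by (R3). Moreover, $\widehat Z$ has no guessing state. Indeed, when $|\tau'|>g(n)$, the set $\{y_{n,\rho},\,x_{n,\tau'},\,(n,g(n),\omega)\}$ is included in no $b_{m,\pi}$.

Otherwise let $\tau'$ be the longest of these nodes. Since $\tau\subseteq\tau'$, we have $M_{n,\tau',\rho}\in\widehat Z$. Take the longest $\rho'$ with $M_{n,\tau',\rho'}\in\widehat Z$. This state is minimal. It precedes all guessing states, and the other marked states of $\widehat Z$ whose second index is $\tau'$. The remaining marked states of $\widehat Z$ are preceded by the minimal state $P_{n,\tau'}$. ∎

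Let $\mathcal F$ be the restriction of $\mathcal C_W$ to finite sets.

**Lemma 4.4** $\mu(b_{n,\tau})\subseteq\{y_{n,\tau}\}\cup\bigcup_{\rho\subseteq\tau}c_{n,\rho}$.

**Proof:** The set $\widehat{b_{n,\tau}}$ contains no bottom state, no state of level greater than $n$, and no marked state of level other than $n$. It contains $P_{n,\tau}$ and $M_{n,\tau,\tau}$. By (R2)–(R5), each of its minimal states is $M_{n,\tau,\tau}$ or a plain state of level $n$. ∎

**Theorem 4.2** *In the classical setting, there is a cumulative finitary operation of size exactly $\mathrm{cov}(\mathcal M)$.*

**Proof:** Lemma 4.3 shows that the size of $\mathcal F$ is at most $\mathrm{cov}(\mathcal M)$. For the lower bound, work in an arbitrary model of $\mathcal F$.

Say that a state *names* $\alpha$ if $z_\alpha$ is the only point of the form $z_\beta$ in its label. A state names at most one $\alpha$. For a state $s$, let $g_s(n)$ be the least $j$ such that $l(s)$ meets $H_{n,j}$, and let $g_s(n)=0$ if there is no such $j$. We shall show that if no state names $\alpha$, then some $g_s$ differs from $\alpha$ at all but finitely many places. The functions $g_s$, together with the functions $n\mapsto\alpha(n)+1$ for named $\alpha$, then form a family as in (C2), which proves the lower bound.

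Fix an unnamed $\alpha$. The sets $K_n=\bigcup_{\tau\subset\alpha}c_{n,\tau}$ are pairwise disjoint. Let $Z$ be the closure of their union. It misses every column $H_{n,\alpha(n)}$.

The clopen set $c_{0,\emptyset}=\{x_{0,\emptyset}\}$ is a label of $W$, so $\emptyset\ne\mu(c_{0,\emptyset})\subseteq Z$. By Lemma 3.1 there is an $s\in\mathrm{Min}(Z)$. Since $s$ does not name $\alpha$, its label omits $z_\alpha$, and therefore contains only finitely many tags.

Let $n$ exceed the levels of these tags, and suppose that $l(s)$ misses $H_{n,j}$ for all $j$. The set
$$Z'=l(s)\cup K_n\cup\{y_{n,\tau}:\tau\subset\alpha\}\cup\{z_\alpha\}$$
is closed and also misses these columns. By Lemma 4.4, it includes $\mu(b_{n,\tau})$ for all $\tau\subset\alpha$. By smoothness, there is a $t\in\mathrm{Min}(Z')$ with $t=s$ or $t\prec s$.

The state $t$ does not name $\alpha$, so $l(t)$ contains only finitely many tags. Hence $l(t)\subseteq b_{n,\tau}$ for all sufficiently long $\tau\subset\alpha$. Lemmas 3.1 and 4.4 give $l(t)\subseteq K_n\cup\{y_{n,\tau}\}$ for all these $\tau$, so $l(t)\subseteq K_n\subseteq Z$. As $s\in\mathrm{Min}(Z)$, we must have $t=s$. Thus $l(s)\subseteq K_n$.

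This can happen for at most one $n$. So, for all but finitely many $n$, the label of $s$ meets $H_{n,g_s(n)}$, and then $g_s(n)\ne\alpha(n)$. ∎

Theorems 4.1 and 4.2 together give the following.

**Corollary 4.1** *In the classical setting, the least uncountable size of a cumulative finitary operation is $\mathrm{cov}(\mathcal M)$. The statement that every such operation has countable size or size $2^{\aleph_0}$ is equivalent to $\mathrm{cov}(\mathcal M)=2^{\aleph_0}$, and hence is independent of ZFC.*

## 5 Deductive operations

### 5.1 Covering numbers

Let $I_n$ and $J_n$, for $n\in\omega$, be nonempty finite sets. Let $R_n\subseteq I_n\times J_n$ relate each element of $I_n$ to at least one element of $J_n$. Put $E=\prod_nJ_n$, and for $\alpha\in\prod_nI_n$ put
$$K_\alpha=\{d\in E:\alpha(n)\mathrel{R_n}d(n)\text{ for all }n\}.$$

**Definition 5.1** $\|R\|$ is the least cardinality of a subset of $E$ that meets every $K_\alpha$.

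Suppose $I_n$ has $f(n)$ elements, $J_n$ consists of its subsets with $g(n)$ elements, and $R_n$ is membership. Then $\|R\|$ is the number $c(f,g)$ of [5].

A *node* is now a finite sequence $\tau\in\prod_{k<n}I_k$. Let $N_\tau$ be the set of pairs $(\tau,e)$ with $e\in\prod_{k<n}J_k$ and $\tau(k)\mathrel{R_k}e(k)$ for all $k<n$. It is finite and nonempty.

Let $\Omega=E\cup\bigcup_\tau N_\tau$. The pairs are isolated points. The $m$-th basic neighbourhood of $d\in E$ consists of the $d'\in E$ and the pairs $(\tau,e)$ such that $d'$, respectively $e$, extends $d{\restriction}m$. This space is compact, metrizable and zero-dimensional. The definitions immediately give:

$(**)$ Suppose that the nodes $\tau_m$ converge coordinatewise to $\alpha$. Every cluster point of a sequence $p_m\in N_{\tau_m}$ lies in $K_\alpha$, and every point of $K_\alpha$ is the limit of such a sequence.

### 5.2 An operation of prescribed size

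Choose $D\subseteq E$ that meets every $K_\alpha$, is closed under finite changes, and has cardinality at most $\max(\aleph_0,\|R\|)$. Then $D\cap K_\alpha$ is dense in $K_\alpha$ for every $\alpha$.

The structure $W$ has two kinds of states:

- the points $d\in D$, labelled $\{d\}$;
- the pairs $\langle p,O\rangle$, labelled $\{p\}$, where $p\in N_\tau$ for some $\tau$, and $O\subseteq\Omega$ is a clopen set meeting $N_\pi$ for every $\pi\supsetneq\tau$.

Every $d\in D$ precedes every state of the second kind. Further, $\langle p',O'\rangle\prec\langle p,O\rangle$ if and only if the node of $p'$ properly extends that of $p$, $p'\in O$, and $O'\subseteq O$. No other pairs are related. This is a strict partial order, and there are only countably many states of the second kind.

**Lemma 5.1** *$W$ is a cumulative model.*

**Proof:** Let $Z\subseteq\Omega$ be closed. If $Z$ meets $D$, smoothness is clear, so assume it does not. Let $\langle p,O\rangle$, with $p\in N_\tau$, be a non-minimal state of $\widehat Z$. Write $Z$ as the intersection of a decreasing sequence of clopen sets $U_m$, and put
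$$B_m=\{\pi\supsetneq\tau:O\cap N_\pi\subseteq U_m\}.$$

Suppose that every $B_m$ is infinite. Choose $\pi_m\in B_m$ of length at least $m$, and $p_m\in O\cap N_{\pi_m}$. Along a subsequence, $\pi_m$ converges to some $\alpha$ and $p_m$ converges to a point of $O\cap K_\alpha$. By density, $O\cap K_\alpha$ contains some $d\in D$. By $(**)$, along the same subsequence, $d$ is a limit of points $p'_m\in N_{\pi_m}$. These points eventually lie in $O$, and hence in $U_m$. So $d\in Z$, a contradiction.

The decreasing sequence $B_m$ is therefore eventually finite and constant. Fix an $m$ from which it is constant. Then $O\cap N_\pi\subseteq Z$ for all $\pi\in B_m$.

If $B_m\ne\emptyset$, take $\pi\in B_m$ of greatest length and $p'\in O\cap N_\pi$. If $B_m=\emptyset$, let $p'\in N_\pi$ be the world labelling some predecessor of $\langle p,O\rangle$ in $\widehat Z$. In both cases $\pi\supsetneq\tau$, $p'\in O\cap Z$, and no proper extension of $\pi$ lies in $B_m$.

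Consequently $\langle p',O\setminus U_m\rangle$ is a state of $\widehat Z$ that precedes $\langle p,O\rangle$. Its own predecessors are labelled in $D$ or outside $U_m$, so it is minimal in $\widehat Z$. ∎

**Theorem 5.1** *In the classical setting, for every sequence $R$ as above, there is a deductive finitary operation of size exactly $\max(\aleph_0,\|R\|)$. This size is attained by an ordered single-world model.*

**Proof:** Let $\mathcal F$ be the restriction of $\mathcal C_W$ to finite sets. For clopen $a$ and $b$, a state of $\mathrm{Min}(b)$ whose world lies in $a$ belongs to $\mathrm{Min}(a\cap b)$. Hence $\mu(b)\cap a\subseteq\mu(a\cap b)$, and $\mathcal F$ is deductive. Only the lower bound remains to be proved.

Let $b_\tau=\bigcup_{\pi\subseteq\tau}N_\pi$, a finite clopen set. The set $\widehat{b_\tau}$ is nonempty, since $O=\Omega$ is always allowed. A state $\langle p,O\rangle$ whose node is a proper initial segment of $\tau$ is preceded by $\langle p',O\rangle$, for any $p'\in O\cap N_\tau$. Therefore
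$$\emptyset\ne\mu(b_\tau)\subseteq N_\tau .$$

Now take any model of $\mathcal F$. Each of the disjoint sets $N_\tau$ includes a label, so the model is infinite.

For each $\alpha$, the set $Z=K_\alpha\cup\bigcup_{\tau\subset\alpha}N_\tau$ is closed by $(**)$, and Lemma 3.1 gives an $s\in\mathrm{Min}(Z)$. If $l(s)$ missed $E$, it would be finite, and so included in $b_\tau$ for all sufficiently long $\tau\subset\alpha$. By Lemma 3.1 it would then be included in $N_\tau$ for all these $\tau$, which is impossible. So $\emptyset\neq l(s)\cap E\subseteq K_\alpha$.

Choose one point of $E$ from each label that meets $E$. The chosen points meet every $K_\alpha$, so there are at least $\|R\|$ states. ∎

Kellner [8], extending [5], proved it consistent that continuum many of the numbers $c(f,g)$ are pairwise different.

**Corollary 5.1** *If ZFC is consistent, it is consistent that deductive finitary operations in the classical setting have $2^{\aleph_0}$ different sizes.*

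## 6 Rational operations

### 6.1 Spheres and limit worlds

Let $\mathcal F$ be a rational finitary operation in the classical setting. By [4, Sections 8.4 and 8.5], it has a single-world model in which $\prec$ is *modular*: the states have ranks in a totally ordered set, and $t\prec s$ if and only if $t$ has smaller rank than $s$. We use this model to describe $\mathcal F$ by a system of spheres, in the manner of Grove [6].

Call a clopen set $b$ *consistent* if $\mu(b)\ne\emptyset$. In that case let $r(b)$ be the common rank of the states in $\mathrm{Min}(b)$. For each of the countably many values $q$ of $r$, the *sphere* $\Sigma_q$ is the closure of the set of worlds labelling states of rank at most $q$. The spheres increase with $q$. Since $b$ is clopen, we have:

**(S)** $b$ is consistent if and only if it meets some sphere. In that case $r(b)$ is the least $q$ such that $b$ meets $\Sigma_q$, and $\mu(b)=b\cap\Sigma_{r(b)}$.

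For consistent $b$ and $c$, the inequality $r(b)<r(c)$ is equivalent to $\mu(b\cup c)\cap c=\emptyset$. The next definition therefore depends only on $\mathcal F$.

**Definition 6.1** A *limit world* of $\mathcal F$ is the limit of a sequence $w_n\in\mu(b_n)$, where $r(b_0)>r(b_1)>\cdots$. The set of limit worlds is denoted by $\Lambda$.

Fix a compatible metric on the space of worlds.

**Lemma 6.1** *Every model of $\mathcal F$ has at least $|\Lambda|$ states.*

**Proof:** Let $w\in\Lambda$, with $w_n$ and $b_n$ as in the definition. Intersect $b_n$ with a clopen neighbourhood of $w_n$ of diameter at most $2^{-n}$. By (S), this does not change its rank. The set $Z=\{w\}\cup\bigcup_n\mu(b_n)$ is now closed. By Lemma 3.1 there is an $s\in\mathrm{Min}(Z)$.

The label of $s$ meets every $\Sigma_{r(b_n)}$. Otherwise some clopen $c\supseteq l(s)$ would miss this sphere, and (S) would give $\mu(b_n\cup c)=\mu(b_n)\subseteq Z$. Lemma 3.1 would then give $l(s)\subseteq\mu(b_n)\subseteq\Sigma_{r(b_n)}$, a contradiction.

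Intersect $l(s)$ with all the spheres that it meets. The result is nonempty, by compactness. It contains no point of any $\mu(b_n)$, because $b_n$ misses $\Sigma_{r(b_{n+1})}$. So it equals $\{w\}$. Thus $s$ determines $w$, and different limit worlds require different states. ∎

**Lemma 6.2** *$\mathcal F$ has a single-world model, with a modular order, that has at most $|\Lambda|+\aleph_0$ states.*

**Proof:** Let $D$ be the union of $\Lambda$ and of a countable dense subset of each $\mu(b)$. Every point of $D$ lies in some sphere. Take the points of $D$ as states, each labelled by itself. Put $v\prec w$ if some sphere contains $v$ but not $w$.

Since the spheres form a chain, this is a modular order, and every sphere is closed downwards under it. By (S), the minimal states in a clopen set $b$ are the points of $D\cap\mu(b)$, which are dense in $\mu(b)$. It remains to check smoothness. In a modular order, a minimal element of a set precedes all its non-minimal elements. So it suffices to find a minimal element of $Z\cap D$ whenever $Z$ is closed and meets $D$.

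Suppose there is none. List the spheres meeting $Z\cap D$ as $\Sigma^0,\Sigma^1,\dots$. Choose $d_n\in Z\cap D\cap\Sigma^n$ with $d_{n+1}\prec d_n$ for all $n$, and pass to a convergent subsequence. Its limit $w$ lies in $Z$ and in all the listed spheres.

Choose a clopen neighbourhood $b_n$ of $d_n$, of diameter at most $2^{-n}$, that misses some sphere containing $d_{n+1}$. By (S), the $b_n$ are consistent and their ranks strictly decrease. Any points $w_n\in\mu(b_n)$ converge to $w$, so $w\in\Lambda\subseteq D$. Since $w$ lies in every sphere that meets $Z\cap D$, it is minimal in $Z\cap D$, a contradiction. ∎

### 6.2 The size of a rational operation

**Theorem 6.1** *In the classical setting, let $\mathcal F$ be a rational finitary operation. If $\Lambda$ is countable, $\mathcal F$ has a countable single-world model with a modular order. Otherwise $\mathcal F$ has size $2^{\aleph_0}$.*

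**Proof:** The triples $((b_n),(w_n),w)$ that satisfy Definition 6.1 form a Borel set in a Polish space, so $\Lambda$ is analytic. An uncountable analytic set has cardinality $2^{\aleph_0}$ [7]. The theorem now follows from Lemmas 6.1 and 6.2. ∎

The second alternative holds for a familiar operation, the minimization of the variables in order of priority.

**Theorem 6.2** *In the classical setting, there is a decidable rational finitary operation of size $2^{\aleph_0}$.*

**Proof:** Identify the worlds with $2^\omega$ and order them lexicographically. Every nonempty closed set has a least element, so this order is a cumulative model. The finitary operation it defines has $\mu(b)=\{\min b\}$ for nonempty $b$, and is plainly rational. It is decidable: the least world satisfying a finite set of formulas is false on all variables that do not occur in the set, and so can be found by a finite search.

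Let $w$ take the value $0$ at infinitely many places $k_0<k_1<\cdots$. Let $b_n$ consist of the worlds that agree with $w$ before $k_n$ and take the value $1$ at $k_n$. All worlds of $b_{n+1}$ precede all worlds of $b_n$, so the ranks strictly decrease. The worlds $\min b_n$ converge to $w$. Hence $w\in\Lambda$, and there are $2^{\aleph_0}$ such $w$. ∎

## 7 Conclusions and Further Work

In the classical setting, the uncountable sizes of cumulative operations have least value $\mathrm{cov}(\mathcal M)$ and greatest value $2^{\aleph_0}$. Rational operations take no uncountable value other than $2^{\aleph_0}$, while deductive operations may consistently take continuum many.

Two questions are left open. First, the model of Theorem 4.2 is not ordered, and we have not shown that Theorem 4.1 is sharp for ordered models. By a theorem of Miller [12], quoted in [5], the least of the numbers $c(f,f-1)$ is the least cardinality of a set of reals that does not have strong measure zero. Theorems 4.1 and 5.1 place the threshold for ordered models between $\mathrm{cov}(\mathcal M)$ and this cardinal. The same bounds hold for the least uncountable size of a deductive operation.

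Second, the construction of Section 4.1 merges labels. We do not know whether a single-world model with fewer than $\mathrm{cov}(\mathcal M)$ states can always be replaced by a countable single-world model.
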